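# Integral Input-to-State Stability of Hybrid Systems with Memory: A Point-Wise Converse under a Growth Bound and a Sharp Threshold for Lipschitz Delay Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares eight descriptions of integral input-to-state stability (iISS) of a compact set for hybrid systems with memory. Under basic regularity conditions, five of them are equivalent, with no convexity in the input and no forward completeness. Under a linear growth bound, iISS also yields a possibly discontinuous Lyapunov–Krasovskii functional with point-wise dissipation. For time-triggered systems satisfying a weighted Lipschitz bound, all eight descriptions are equivalent. For delay equations with delay $\Delta$ and global Lipschitz constants $a$ in the present state and $L$ in the history, the equivalence holds throughout the class if and only if $L\Delta e^{a\Delta}\le 1/e$. Above this threshold there is a scalar iISS equation with no point-wise functional, which answers an open question of Chaillet, Karafyllis, Pepe and Wang in the negative.

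## 1 Introduction

For ordinary differential equations, iISS is equivalent to the existence of a Lyapunov function and to dissipativity with detectability [2]. It can also be read off from the asymptotic behavior of individual solutions [3]. Lyapunov and bounded-energy characterizations are available for hybrid systems without delays [4, 5].

Less is known when delays are present. For delay equations, iISS is equivalent to the existence of a Lyapunov–Krasovskii functional (LKF) whose dissipation rate involves the whole history [6, 7]. A *point-wise* rate, which involves only the present state and is easier to verify, is sufficient [7]. Its necessity is listed as open in [8, Section 8.5], and solution-based characterizations of iISS are listed in [8, Section 8.6]. The recent candidate counterexample [9] concerns a different question, namely whether point-wise dissipation is sufficient for ISS. Asymptotic stability can be nonuniform when finite-time reachable sets are unbounded [10], but this obstruction is absent for globally Lipschitz equations.

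For hybrid systems with memory [11], Wang, Li and Ren [1, Theorem 12] state that eight properties are equivalent, among them iISS and the existence of a point-wise LKF. That statement needs correction, because its functionals have exponential or $\mathcal K_\infty$ dissipation rates. The equation $\dot x=-\tanh x+u$ is iISS, since its solutions differ from the unforced ones by at most $\int|u|$. Yet $x\to\infty$ for $u\equiv2$, which either kind of functional would exclude. We therefore use positive definite rates, and show that even then the equivalence depends on the size of the delay.

The contributions are as follows.

- First, five of the properties are proved equivalent for compact target sets, without the input convexity and forward completeness assumed in [1]. This part carries results of the type in [2, 4, 5, 7] over to hybrid systems with memory.
- Second, a point-wise converse theorem is proved under a linear growth bound.
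- Third, all eight properties are proved equivalent for time-triggered systems under a weighted Lipschitz bound, and the exact threshold is found for globally Lipschitz delay equations.

To our knowledge, the last two contributions are new even without jumps. The constant $1/e$ and exponentially weighted norms come from the Ryabov–Driver theory of small delays [12] and from oscillation theory [13].

Section 2 gives the setting. Section 3 states the theorem and proves its positive parts. Section 4 proves sharpness, and Section 5 concludes.

## 2 Preliminaries

The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\mathcal{PD}$ is the class of continuous positive definite functions on $\mathbb R_{\ge0}$. We write $[s]_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{1,s\}\}$. Fix $\Delta>0$, a closed set $X\subset\mathbb R^n$ and a nonempty compact set $\mathcal W\subset X$. The distance to $\mathcal W$ is $|\cdot|_{\mathcal W}$.

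### 2.1 Hybrid Systems with Memory

We use the framework of [11]. A hybrid time domain with memory is a union of sets $[t_j,t_{j+1}]\times\{j\}$ over consecutive integers $j$ that contains $(0,0)$. Its last interval may be right-open or unbounded. An *arc* maps such a domain into $X$. It is continuous on each interval, and locally absolutely continuous on the intervals of the forward part.

The map $(t,j)\mapsto\tau=t+j$ is injective on the domain, and we use $\tau$ as time. A jump at time $\tau$ then leaves a gap $(\tau,\tau+1)$. Let $\mu$ be Lebesgue measure on the domain plus a unit mass at each jump time. Integrals $\int_\tau^{\tau'}$ are taken over $[\tau,\tau')$. An interval of length $l$ has $\mu$-measure at most $l+1$.

The space $\mathcal M^\Delta$ consists of the arcs that start at a time in $[-\Delta-1,-\Delta]$ and end at $0$. It carries the Hausdorff distance between graphs in $(t,j,x)$-space. The *state* $x_\tau=\mathcal A^\Delta_{[t,j]}x$ is the restriction of $x$ to the window from the last domain point $\le\tau-\Delta$ up to $\tau$, shifted to end at $0$. The left end of this window is nondecreasing in $\tau$. For $\varphi\in\mathcal M^\Delta$, let $\mathcal A\varphi=\varphi_0$ be its truncation, and put
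$$\|\varphi\|=\sup_s|\varphi(s)|_{\mathcal W},\qquad \|\varphi\|_\lambda=\sup_se^{\lambda s}|\varphi(s)|_{\mathcal W}.$$

Consider the system
$$\dot x\in\mathcal F(x_\tau,u),\quad(x_\tau,u)\in\mathcal C;\qquad x^+\in\mathcal G(x_\tau,u),\quad(x_\tau,u)\in\mathcal D,\tag{1}$$
where $\mathcal F$ and $\mathcal G$ are nonempty exactly on $\mathcal C$ and $\mathcal D$. Inputs are measurable, locally essentially bounded and take values in $\mathcal U\subset\mathbb R^m$. A *solution* $(x,u)$ satisfies the first inclusion almost everywhere and the second at every jump, for $\tau\ge0$. Its *length* is the supremum of its domain, and it is *complete* if its length is infinite. Solutions need not be maximal, and length zero is allowed. Thus they can be stopped, restarted and concatenated.

**Assumption 1.**

1. $\mathcal U$ is closed and contains $0$, and $\mathcal F$ and $\mathcal G$ have closed graphs.
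2. Each set $\mathcal F(\varphi,0)$ is convex, and $\mathcal F$ is bounded wherever $\|\varphi\|+|u|$ is bounded.
3. $\mathcal G(\varphi,u)\subset\mathcal G(\mathcal A\varphi,u)$, so jumps do not rely on memory beyond the window.

**Assumption 2.** There are $\lambda>0$, $c\ge0$ and $\sigma\in\mathcal K_\infty$ such that, with $\theta=1-e^{-\lambda}$, all $f\in\mathcal F(\varphi,u)$ and $g\in\mathcal G(\varphi,u)$ satisfy
$$|f|\le\lambda\|\varphi\|_\lambda+c+\sigma(|u|),\qquad |\varphi(0)|_{\mathcal W}-|g|_{\mathcal W}\le\theta\|\varphi\|_\lambda+c+\sigma(|u|).$$

For example, a linear plant with saturated delayed feedback and invertible linear resets satisfies Assumption 2 for every delay, with $\lambda$ large.

We call (1) *time-triggered* if $x=(\xi,\eta)$, $X=\mathbb R^{n_1}\times\mathcal Q$, $\mathcal W=\{0\}\times\mathcal Q$, and
$$\mathcal F(\varphi,u)=\{f(\varphi,u)\}\times F_0(\varphi^\eta),\qquad\mathcal G(\varphi,u)=\{g(\varphi,u)\}\times G_0(\varphi^\eta).$$
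Here $\eta$ collects timers and modes, and $\mathcal C,\mathcal D$ are determined by where $F_0,G_0$ are nonempty. The maps $f,g$ are required to be continuous, to be Lipschitz in $u$ on bounded sets, and to vanish when $\varphi^\xi=0$ and $u=0$. Put $h=f$ during flows and $h=g-\varphi^\xi(0)$ at jumps. Then
$$\xi(\tau)=\xi(0)+\int_0^\tau h(x_s,u)\,d\mu.\tag{2}$$
For two arcs with the same $\eta$-component, norms of their difference refer to the $\xi$-components.

**Assumption 3.** The system is time-triggered, and there are $\lambda>0$ and $q\in(0,1)$ such that, for arcs with the same $\eta$-component,
$$|h(\varphi,u)-h(\varphi',u)|\le\begin{cases}q\lambda\|\varphi-\varphi'\|_\lambda&\text{during flows},\\ q(1-e^{-\lambda})\|\varphi-\varphi'\|_\lambda&\text{at jumps}.\end{cases}$$

For $a,L\ge0$, let $\mathscr L(a,L,\Delta)$ be the class of equations $\dot x=f(x_t,u)$ on $C([-\Delta,0],\mathbb R^n)$, in any dimensions and with $\mathcal W=\{0\}$, such that $f$ is Lipschitz on bounded sets, $f(0,0)=0$, and
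$$|f(\varphi,u)-f(\varphi',u)|\le a|\varphi(0)-\varphi'(0)|+L\|\varphi-\varphi'\|.$$
These are time-triggered systems without jumps, and they satisfy Assumption 1.

### 2.2 Stability Notions

For a gain $\gamma\in\mathcal K_\infty$, the input *energy* is $E_\gamma(\tau,\tau')=\int_\tau^{\tau'}\gamma(|u|)\,d\mu$.

**Definition 4.** System (1) is *iISS* if there are $\beta\in\mathcal{KL}$ and $\chi,\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$|x(\tau)|_{\mathcal W}\le\beta(\|x_0\|,\tau)+\chi(E_\gamma(0,\tau)).$$
It is *locally iISS* if this holds whenever $\|x_0\|$ and $\sup|u|$ are sufficiently small. It is *globally stable* if, for some $\chi,\gamma\in\mathcal K_\infty$, all solutions satisfy
$$\|x_\tau\|\le\chi(\max\{\|x_0\|,E_\gamma(0,\tau)\}).\tag{3}$$

**Definition 5.** System (1) is *0-input stable* if for each $\varepsilon>0$ there is $\delta>0$ such that $u=0$ and $\|x_0\|\le\delta$ imply $\|x_\tau\|\le\varepsilon$. It is *0-input attractive* if every complete zero-input solution converges to $\mathcal W$. It has the *asymptotic gain property* if, for some gain, every complete solution of finite energy converges to $\mathcal W$. The *limit property* requires only $\liminf_{\tau\to\infty}\|x_\tau\|=0$ for those solutions.

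**Definition 6.** A *rate* $\psi$ is a pair of continuous nonnegative functionals on $\mathcal M^\Delta$, one used during flows and one at jumps, whose zero sets are preserved by $\mathcal A$. System (1) is *dissipative* with rate $\psi$ if there are a functional $V$ on the states and $\alpha_1,\alpha_2,\gamma\in\mathcal K_\infty$ such that $\alpha_1(|\varphi(0)|_{\mathcal W})\le V(\varphi)\le\alpha_2(\|\varphi\|)$ and all solutions satisfy
$$V(x_\tau)-V(x_0)\le\int_0^\tau\big(\gamma(|u|)-\psi(x_s)\big)\,d\mu.\tag{4}$$

- The rate is *detectable* if every complete zero-input solution with $\psi(x_\tau)=0$ $\mu$-almost everywhere converges to $\mathcal W$.
- $V$ is a *coercive iISS-LKF* if $V(\varphi)\ge\alpha_1(\|\varphi\|)$ and $\psi(\varphi)=\alpha(\|\varphi\|)$ with $\alpha\in\mathcal{PD}$.
- $V$ is a *point-wise iISS-LKF* if $\psi(\varphi)=\alpha(|\varphi(0)|_{\mathcal W})$ with $\alpha\in\mathcal{PD}$.

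**Remark 2.1.** The definition of iISS follows [5]. Unlike that of [1], it includes the outer gain $\chi$ and the input at jumps. We also ask for dissipation in the integral form (4), and do not claim smoothness of $V$. The paper [1] allows closed $\mathcal W$, but compactness cannot be dropped. The system $\dot\xi=-\xi/(1+|\eta|)$, $\dot\eta=0$ with $\mathcal W=\{0\}\times\mathbb R$ is globally stable and attractive, but not iISS.

**Remark 2.2.** Consider a delay equation with $f$ and $V$ Lipschitz on bounded sets. Driver's derivative $D^+V$ equals the upper right Dini derivative of $t\mapsto V(x_t)$ almost everywhere, and everywhere for constant inputs [8, Theorem 4]. Hence (4) implies the usual inequality $D^+V\le-\psi+\gamma(|u|)$. Conversely, that inequality implies (4) along solutions with Lipschitz initial history.

## 3 Main Results

Consider the following statements about (1), numbered after their counterparts in [1].

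- **I.** It admits a coercive iISS-LKF.
- **II.** It admits a point-wise iISS-LKF.
- **III.** It is iISS.
- **IV.** It is globally stable and 0-input attractive.
- **V.** It has the asymptotic gain property and is locally iISS.
- **VI.** It has the limit property and is 0-input stable.
- **VII.** It is dissipative with a detectable rate.
- **VIII.** It is dissipative, 0-input stable and 0-input attractive.

**Theorem 7.** *Let $\mathcal W$ be compact and let Assumption 1 hold.*

**(a)** *Statements I, III, IV, VII and VIII are equivalent, and II ⇒ III ⇒ V ⇒ VI.*

**(b)** *Under Assumption 2, II is equivalent to III.*

**(c)** *Suppose that Assumption 3 holds, or that the system belongs to $\mathscr L(a,L,\Delta)$ with*
$$L\Delta e^{a\Delta}\le 1/e.\tag{5}$$
*Then I–VIII are equivalent. The functionals in I and II can be chosen Lipschitz in $\varphi^\xi$ on bounded sets.*

**(d)** *If (5) fails, then $\mathscr L(a,L,\Delta)$ contains a scalar equation that satisfies III but not II. It also contains an equation with additive input that satisfies V but not III.*

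*Proof.* The implications III ⇒ IV and V ⇒ VI follow from the definitions. For III ⇒ V, note that a solution of finite energy is bounded, and restart the iISS estimate at a time after which little energy remains.

Both I and II imply VII. Indeed, if either rate vanishes $\mu$-almost everywhere along a complete solution, then that solution lies in $\mathcal W$. Dropping $\psi$ from (4) gives global stability, so VIII ⇒ IV. Section 3.1 proves VII ⇒ VIII and IV ⇒ III, and Section 3.2 proves III ⇒ I. This gives (a).

Section 3.3 proves I ⇒ II under Assumption 2, which gives (b).

In the setting of (c), let $\Lambda$ be a global Lipschitz constant of $h$ in $\varphi^\xi$. Choose $\sigma\in\mathcal K_\infty$ with $|h(\varphi,u)-h(\varphi,0)|\le\sigma(|u|)$ for $\|\varphi\|\le1$. Comparing $h$ with its value at $\varphi^\xi=0$ shows that Assumption 2 holds. In case (5), take $\lambda=a+1/\Delta$, so that $a+Le^{\lambda\Delta}\le\lambda$.

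Given the $\eta$-component of a solution and any input on its domain, Picard iteration solves (2) on the whole domain from any initial $\xi$-arc. For two solutions with the same $\eta$, Gronwall's inequality, with $1+\Lambda\le e^\Lambda$ at jumps, gives
$$\|x_\tau-x'_\tau\|\le e^{\Lambda\tau}\Big(\|x_0-x_0'\|+\int_0^\tau|h(x'_s,u)-h(x'_s,u')|\,d\mu\Big).\tag{6}$$
Taking $\xi'=0$ and $u'=0$ yields
$$\|x_\tau\|\le e^{\Lambda\tau}\big(\|x_0\|+E_\sigma(0,\tau)\big).\tag{7}$$
With these estimates, Section 3.4 proves VI ⇒ IV. The Lipschitz assertions are proved in Sections 3.2 and 3.3. This gives (c). Part (d) is proved in Section 4. ∎

### 3.1 Proofs of VII ⇒ VIII and IV ⇒ III

By Assumption 1, there is a continuous increasing $\kappa\ge0$ with $|f|\le\kappa(\|\varphi\|)+\kappa(|u|)$ for $f\in\mathcal F(\varphi,u)$. Every property in Section 2.2 survives an increase of the gain. We therefore assume that $\kappa^2\le\kappa(0)^2+\gamma$.

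**Lemma 8.** *Let $(x^k,u^k)$ be solutions whose lengths tend to infinity and whose energies are bounded. Suppose that $\sup_k\sup_{\tau\le T}\|x^k_\tau\|<\infty$ for every $T$. Then a subsequence converges to a complete arc $\bar x$ on $\tau\ge0$: the endpoints of the flow intervals converge, and the functions $x^k(\cdot,j)$, continued by constants, converge locally uniformly. Moreover:*

1. *For almost every flow time $\tau\ge\Delta+2$, $x^k_\tau\to\bar x_\tau$. At a jump time $\tau\ge\Delta+2$, the states of $x^k$ at the corresponding jumps are precompact, and each cluster point $\varphi$ satisfies $\mathcal A\varphi=\bar x_\tau$.*
2. *If $\|x^k_\tau\|>\delta$ for all $k$ and $\tau\ge1$, then $|\bar x|_{\mathcal W}\ge\delta$ somewhere in every interval $[s,s+\Delta+2]$ with $s\ge0$.*
3. *If the energies tend to zero, then $\bar x$, restarted at any $\tau\ge\Delta+2$, is a zero-input solution.*

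*Proof.* Pass to a subsequence along which the time of the $j$th jump converges in $[0,\infty]$ for each $j$, assigning time $\infty$ to a missing jump. The limit domain is unbounded. By the choice of $\gamma$, the derivatives $\dot x^k(\cdot,j)$ are bounded in $L^2$ on bounded intervals. The Arzelà–Ascoli theorem and a diagonal argument give $\bar x$, together with weak local $L^2$ convergence of the derivatives.

For 1, take any subsequence along which the left ends of the windows converge. The states then converge to a piece of $\bar x$ that ends at $\tau$ and has length in $[\Delta,\Delta+1]$. Its truncation is $\bar x_\tau$. If $\tau-\Delta$ is interior to a flow interval or to a gap of $\bar x$, the same holds for $x^k$ with $k$ large, and the piece equals $\bar x_\tau$. Only countably many $\tau$ fail this condition.

For 2, if $k$ is large then the domain of $x^k$ meets $[s+\Delta+1,s+\Delta+2]$. The corresponding window lies in $[s,s+\Delta+2]$ and contains a point where $|x^k|_{\mathcal W}>\delta$. Take a cluster point of these points.

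For 3, the jump inputs tend to zero, so item 1 and Assumption 1 give the jump inclusions. Along a further subsequence, the flow inputs tend to zero almost everywhere. For almost every $\tau$, the sequence $\dot x^k(\tau)$ is then bounded, and its cluster points lie in the closed convex set $\mathcal F(\bar x_\tau,0)$. By Mazur's lemma, the weak limit lies in this set almost everywhere. ∎

Assume VII. Then (3) holds, and so does 0-input stability. Suppose that a complete zero-input solution $x$ does not converge to $\mathcal W$. By (3), it is bounded and $\inf_\tau\|x_\tau\|>0$. By (4), $\int_0^\infty\psi(x_s)\,d\mu<\infty$.

Apply Lemma 8 to restarts of $x$ at times tending to infinity. After time $\Delta+2$, the limit is a zero-input solution that does not converge to $\mathcal W$. Along it $\psi=0$ $\mu$-almost everywhere, by item 1, Fatou's lemma and the invariance of the zero sets under $\mathcal A$. This contradicts detectability, so VIII holds.

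Now assume IV. We claim the following uniform limit property, an integral analogue of the one in [14].

> **(U)** For all $r,\delta>0$ there is $T$ such that every solution of length at least $T$, with $\|x_0\|\le r$ and energy at most $r$, satisfies $\|x_s\|\le\delta$ for some $s\in[1,T]$.

Otherwise there are arbitrarily long solutions of energy at most $r$ with $\delta<\|x_\tau\|\le\chi(r)$ for $\tau\ge1$. Cut a sufficiently long one into $k$ pieces of length at least $k$. One piece has energy at most $r/k$. Lemma 8, applied to these pieces, gives a complete zero-input solution that does not converge to $\mathcal W$. This contradiction proves (U).

Let $b(r,t)$ be the supremum of $[\|x_\tau\|-\chi(E_\gamma(0,\tau))]_+$ over solutions with $\|x_0\|\le r$ and times $\tau\ge t$, with $\sup\emptyset=0$. By (3), $b(r,t)\le\chi(r)$, and only energies at most $r$ contribute. Restarting (3) at the time given by (U) shows that $b(r,T)\le\chi(\delta)$. Thus $b$ is nondecreasing in $r$, bounded by $\chi(r)$, and decreases to zero in $t$. It therefore has a $\mathcal{KL}$ majorant, and III follows.

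### 3.2 Proof of III ⇒ I

We combine Willems' available storage [15] with the classical method of summing truncated functionals, as used for instance in [16].

In the iISS estimate, replace $\beta(r,\tau)$ by $\beta(r,[\tau-\Delta-1]_+)+re^{\Delta+1-\tau}$. The estimate then bounds $\|x_\tau\|$. Choose a 1-Lipschitz $\omega\in\mathcal K_\infty$ with $\omega(s)\le\chi^{-1}(s/2)$. After renaming $\beta$,
$$y(\tau):=\omega(\|x_\tau\|)\le\beta(\|x_0\|,\tau)+E_\gamma(0,\tau).\tag{8}$$

For $k\ge1$, choose $T_k>0$ with $\beta(\omega^{-1}(k+2),T_k)\le1/k$. For a solution and a time $\tau$, put
$$E=E_\gamma(0,\tau),\qquad b_k=[\beta(\|x_0\|,0)-1/k]_+,\qquad S=\{s\in[0,\tau):2/k\le y(s)\le k+2\}.$$
By (8), energy at least $1/k$ is spent between two points of $S$ that are at least $T_k$ apart. A maximal $T_k$-separated subset of $S$ thus has at most $1+kE$ points, and $\mu(S)\le(2T_k+1)(1+kE)$. If $S\ne\emptyset$, then (8) also gives $1\le k(b_k+E)$. In all cases,
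$$\mu(S)\le2k(2T_k+1)(b_k+E).$$

Choose a Lipschitz function $\alpha_k\ge0$ that is positive exactly on $(2/k,k+2)$ and is bounded by $1/(2k(2T_k+1))$. Then
$$J_k:=[y(\tau)-1/k]_++\int_0^\tau\alpha_k(y)\,d\mu-3E\le2b_k-E.\tag{9}$$
Let $V_k(\varphi)$ be the supremum of $J_k$ over all solutions from $\varphi$ and all $\tau$. Taking $\tau=0$ and using (9), we get
$$[\omega(\|\varphi\|)-1/k]_+\le V_k(\varphi)\le2\beta(\|\varphi\|,0).$$
Concatenation of solutions gives
$$V_k(x_\tau)-V_k(x_0)\le\int_0^\tau\big(3\gamma(|u|)-\alpha_k(y)\big)\,d\mu.$$
For any $c_k\in(0,2^{-k}]$, the sum $V=\sum_kc_kV_k$ is therefore a coercive iISS-LKF, with $\alpha=\sum_kc_k\,\alpha_k\circ\omega$.

Now take the setting of (c), and let $\|\varphi\|\le r$. Only solutions with $J_k\ge0$ matter, and they have $E\le2\beta(r,0)$. Choose $\delta>0$ with $\beta(\delta,0)\le1/k$. Once $\|x_s\|\le\delta$, the rest of the solution contributes at most zero to $J_k$, by (9). Since III implies IV and hence (U), the supremum may be restricted to $\tau\le T(k,r)$.

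Compare solutions with the same $\eta$ and $u$ by (6). This shows that $V_k$ is Lipschitz in $\varphi^\xi$ on the ball of radius $r$, with some constant $L_{k,r}$. With $c_k=2^{-k}/(1+L_{k,k})$, the functional $V$ is Lipschitz in $\varphi^\xi$ on bounded sets.

### 3.3 Proof of I ⇒ II under Assumption 2

The rate $\alpha(\|x_\tau\|)$ may be arbitrarily small when the present value is moderate and the history is large. We add explicit functionals that dissipate at those times.

Let $K=e^{\lambda(\Delta+1)}$. For $k\ge1$, define
$$Y_k(z)=\max\{|z|_{\mathcal W},k\}+\frac{Kc}{\theta},\qquad B_k=K\Big(k+\frac{Kc+1}{\theta}\Big),$$
$$G_k(\varphi)=\sup_se^{\lambda s}Y_k(\varphi(s))-Y_k(\varphi(0)).$$
Then $0\le G_k(\varphi)\le\|\varphi\|$. On arcs with a common domain, $G_k$ is 2-Lipschitz in the supremum norm.

**Lemma 9.** *For any solution, let $S_k=\{s:|x(s)|_{\mathcal W}\le k,\ \|x_s\|>B_k\}$. Then*
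$$G_k(x_\tau)-G_k(x_0)\le\int_0^\tau\big(\sigma(|u|)-\mathbf 1_{S_k}\big)\,d\mu.$$

*Proof.* Put $Y(s)=Y_k(x(s))$. Let $N(\tau)$ be the supremum of $e^{\lambda(s-\tau)}Y(s)$ over all $s$ from the left end of $x_0$ up to $\tau$, and let $G=N-Y\ge0$. Then $G(0)=G_k(x_0)$ and $G(\tau)\ge G_k(x_\tau)$. It suffices to prove the inequality for $G$.

Windows have length at most $\Delta+1$, so
$$N(\tau)\ge\|x_\tau\|_\lambda+c/\theta,\qquad N(\tau)\ge\|x_\tau\|/K.\tag{10}$$
On $S_k$, the function $Y$ takes its least possible value $k+Kc/\theta$. Hence $N\ge G\ge1/\theta\ge1$ there. Note also that $\theta\le\lambda$.

*Flows.* The function $e^{\lambda\tau}N(\tau)$ is a running maximum. It is absolutely continuous, and locally constant where $G>0$. Assumption 2 and (10) give $\dot Y\ge-\lambda N-\sigma(|u|)$. Therefore, almost everywhere on $\{G>0\}$,
$$\dot G=-\lambda N-\dot Y\le\sigma(|u|).$$
On $\{G=0\}$ we have $\dot G=0$ almost everywhere. Since $S_k$ lies in a level set of $Y$, almost everywhere on $S_k$ we have $\dot Y=0$ and $\dot G=-\lambda N\le-1$.

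*Jumps.* We have $N^+=\max\{e^{-\lambda}N,Y^+\}$, so
$$G^+=[G-\theta N+Y-Y^+]_+.$$
Assumption 2 and (10) give $Y-Y^+\le\theta N+\sigma(|u|)$, and thus $G^+\le G+\sigma(|u|)$. On $S_k$ we have $Y^+\ge Y$, $\theta N\ge1$ and $G\ge1$, so $G^+\le G-1$. ∎

Let $V$ be a coercive iISS-LKF with rate $\alpha$ and gain $\gamma$, and set
$$\widetilde V=V+\sum_{k\ge1}2^{-k}G_k.$$
Then $V\le\widetilde V\le V+\|\cdot\|$. By Lemma 9, $\widetilde V$ satisfies (4) with gain $\gamma+\sigma$ and dissipation term $\alpha(\|x_s\|)+\sum_k2^{-k}\mathbf 1_{S_k}(s)$.

If $1/k\le|x(s)|_{\mathcal W}\le k$, then either $s\in S_k$ or $\|x_s\|\in[1/k,B_k]$. The dissipation term is then at least
$$m_k=\min\Big\{2^{-k},\min_{[1/k,B_k]}\alpha\Big\}>0.$$
Consequently it dominates $\widetilde\alpha(|x(s)|_{\mathcal W})$, where
$$\widetilde\alpha(r)=\sum_k2^{-k}m_k\min\{1,\operatorname{dist}(r,\mathbb R\setminus[1/k,k])\}$$
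belongs to $\mathcal{PD}$. This proves II. The added sum is 2-Lipschitz, so Lipschitz continuity on bounded sets is preserved.

### 3.4 Proof of VI ⇒ IV in the Setting of (c)

Increase the gain of the limit property so that also $\gamma\ge\sigma$. The next lemma plays the role of the infinite-time relaxation argument in [3]. We prove it by integrating backward from infinity.

**Lemma 10.** *Let $\bar x=(\bar\xi,\bar\eta)$ be a complete arc such that $(0,\bar\eta)$ is a zero-input solution. Let $v^k$ be inputs on its domain with energies at most $r$. Suppose that the residuals*
$$R^k(\tau)=\bar\xi(\tau)-\bar\xi(0)-\int_0^\tau h(\bar x_s,v^k)\,d\mu$$
*tend to zero locally uniformly. Then there is a solution $(x,v)$ of finite energy on the same domain with $|x(\tau)-\bar x(\tau)|\to0$.*

*Proof.* For an input $v$ and a perturbation $z$ of $\bar\xi$, put $D_z(s)=h(\bar x_s+z_s,v)-h(\bar x_s,v)$. We first find positive continuous functions $w$ and $\rho$, independent of $v$, with $w$ decreasing to zero, such that $|z|\le w$ implies
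$$\int_\tau^\infty|D_z|\,d\mu\le w(\tau)-\rho(\tau),\qquad\tau\ge0.\tag{11}$$

Under Assumption 3, take $w(\tau)=e^{-\lambda\tau}$ and $\rho=(1-q)w$. During flows, $|D_z(s)|\le q\lambda e^{-\lambda s}$. At a jump, $|D_z(s)|$ is at most the integral of the same function over the gap $(s,s+1)$. This gives (11).

Under (5), take $\lambda=a+1/\Delta$, $m(t)=\sqrt{t+2\Delta}$ and $w(t)=m(t)e^{-\lambda t}$. This $w$ decreases on $[-\Delta,\infty)$. Strict concavity gives $m(s-\Delta)<m(s)-\Delta m'(s)$, and hence
$$|D_z(s)|\le aw(s)+Lw(s-\Delta)\le e^{-\lambda s}\Big(am(s)+\frac{m(s-\Delta)}{\Delta}\Big)<-w'(s).$$
So (11) holds with $\rho(t)=\int_t^\infty\big(-w'(s)-aw(s)-Lw(s-\Delta)\big)\,ds$.

Next we splice the inputs. Choose domain points $0=\tau_0<\tau_1<\cdots\to\infty$, and let $\rho_i=\min_{[0,\tau_{i+1}]}\rho$. Along a subsequence, the energy of $v^k$ on each $[\tau_i,\tau_{i+1})$ converges to some $e_i$, and $\sum_ie_i\le r$. Choose $k_i$ so that this energy is at most $e_i+2^{-i}$ and $|R^{k_i}|\le2^{-i-2}\rho_i$ on $[\tau_i,\tau_{i+1}]$.

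Set $v=v^{k_i}$ on $[\tau_i,\tau_{i+1})$. This input is locally essentially bounded and has finite energy. Its residual $R$ has oscillation at most $2^{-i-1}\rho_i$ on $[\tau_i,\tau_{i+1}]$. Therefore $R(\infty)$ exists and $|R(\infty)-R(\tau)|\le\rho(\tau)$.

On the closed convex set of continuous $z$ with $|z|\le w$, define
$$(\Phi z)(\tau)=R(\infty)-R(\tau)-\int_\tau^\infty D_z\,d\mu\quad(\tau\ge0),\qquad(\Phi z)(\tau)=(\Phi z)(0)\quad(\tau<0).$$
By (11), $\Phi$ maps this set into itself. It is continuous in the supremum norm by dominated convergence. Its image is equicontinuous on bounded sets and tends uniformly to zero at infinity, so it is precompact. Schauder's theorem gives a fixed point $z$. Then $\bar\xi+z$ satisfies (2), and $x=(\bar\xi+z,\bar\eta)$ is the required solution. ∎

Assume VI, and suppose that (U) fails for some $r,\delta$. Then there are solutions $(x^k,u^k)$ on compact domains, with lengths tending to infinity, such that $\|x_0^k\|\le r$, the energies are at most $r$, and $\|x^k_\tau\|>\delta$ for $\tau\ge1$. By (7), Lemma 8 applies. Restart its limit $\bar x$ after time $\Delta+2$. Item 3 of that lemma, applied to the zero-input solutions $(0,\eta^k)$, shows that $(0,\bar\eta)$ is a zero-input solution.

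Transfer $u^k$ to an input $v^k$ on the domain of $\bar x$ as follows. Keep its values at common flow points $(t,j)$ and at corresponding jumps, and use zero elsewhere. The energy does not increase. We check that the residuals tend to zero.

- On a bounded part of a flow interval, $\dot\xi^k-f(\bar x_s,v^k)$ is bounded in $L^2$. It tends to zero in measure, by item 1 of Lemma 8, continuity of $f$, and the bound $\mu\{|v^k|>M\}\le r/\gamma(M)$. Hence it tends to zero in $L^1$.
- At a jump time $\tau$, the values $v^k(\tau)$ are bounded. By item 1 of Lemma 8 and Assumption 1, each cluster point $v$ satisfies $\bar\xi(\tau+1)=g(\bar x_\tau,v)$. Hence $g(\bar x_\tau,v^k(\tau))\to\bar\xi(\tau+1)$.

Lemma 10 now gives a complete solution $x$ of finite energy that is asymptotic to $\bar x$. By the limit property and (7), $|x|_{\mathcal W}<\delta/2$ on arbitrarily late intervals of length $\Delta+2$. This contradicts item 2 of Lemma 8, and proves (U).

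It remains to derive IV. Let $\Omega(r)$ be the supremum of $\|x_\tau\|$ subject to $\|x_0\|\le r$ and $E_\gamma(0,\tau)\le r$. If also $\|x_0\|\le\delta\le r$, repeated use of (U) gives a time $s\in[\tau-T,\tau]$ with $\|x_s\|\le\delta$. Taking $\delta=r$ and using (7) shows that $\Omega(r)<\infty$.

Given $\varepsilon\in(0,1)$, take $\delta\le1$ from 0-input stability, and take $T$ for the pair $(1,\delta)$. Compare $x$ by (6) with the zero-input solution from $x_s$ that has the same $\eta$. This gives $\Omega(r)\le\varepsilon+e^{\Lambda T}r$ for $r\le\delta$. Thus $\Omega(r)\to0$ as $r\to0$, and $\Omega$ has a $\mathcal K_\infty$ majorant, which is (3). Finally, the limit property and 0-input stability imply 0-input attractivity.

## 4 Examples

This section proves Theorem 7(d). Rescaling time, we may take $\Delta=1$, so that $Le^a>1/e$. Fix $\ell$ and $\varepsilon$ with
$$\ell e^a>1/e,\qquad0<\varepsilon<\min\{1,\ell\},\qquad\ell+7\varepsilon\le L.$$
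Both examples use a classical oscillation criterion [13], whose short proof we recall.

**Lemma 11.** *No eventually positive function satisfies $\dot v(t)\le-av(t)-\ell v(t-1)$ for all large $t$.*

*Proof.* Passing to $e^{at}v$, we may assume that $a=0$ and $\ell>1/e$. Then $v$ eventually decreases, and integration over $[t,t+\frac12]$ gives $v(t)\ge\frac\ell2v(t-\frac12)$. So $\varrho=\liminf v(t-1)/v(t)$ lies in $[1,\infty)$. Integrating $\dot v/v$ over $[t-1,t]$ gives $\ln\varrho\ge\ell\varrho$, which contradicts $\ln\varrho\le\varrho/e$. ∎

### 4.1 An iISS Equation with No Point-Wise Functional

Construct a periodic function $p$, starting from $p=1$ on $[-1,0]$, in five stages.

1. Follow $\dot p=-ap-\ell p(t-1)$ up to the first zero $t_1$, which exists by Lemma 11.
2. Keep $p=0$ on $[t_1,t_1+\frac12]$.
3. On $[t_1+\frac12,t_1+\frac34]$, increase $p$ with the constant slope $\min\{1,\ell p(t_1-\frac14)\}$.
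4. Follow $\dot p=\ell p$ until $p=1$.
5. Keep $p=1$ for one time unit, and repeat.

Let $P$ be the period. In stage 3 the window still contains $t_1-\frac14$, and no window consists entirely of zeros. Hence, for some $m>0$,
$$0\le p\le1,\qquad\|p_t\|\ge m,\qquad|\dot p|\le ap+\ell\|p_t\|\quad\text{almost everywhere}.$$

Put $A=1/(\varepsilon m)$, $C=a+\ell+2\varepsilon$ and $M=2+2C(1+A)$. Define
$$\nu(\varphi)=a|\varphi(0)|+(\ell+2\varepsilon)\|\varphi\|,\qquad H_k(s)=\big[\min\{s-M^k,\,M^{k+1}-s\}\big]_+,$$
and consider the scalar equation
$$\dot x=-\varepsilon x+\sum_{k\ge1}\operatorname{sat}(ku)\,H_k(\nu(x_t)).\tag{12}$$
The sum is locally finite, and for fixed $u$ it is a 1-Lipschitz function of $\nu$. So (12) belongs to $\mathscr L(a,L,1)$.

*Statement III holds.* Let $r_k=M^k/C$ and $\|x_0\|<r_k$. At a first time with $|x|=r_k$ we would have $\nu(x_t)=M^k$. The sum in (12) is bounded by $|\nu-M^k|$, so $|x|$ would be strictly decreasing just before that time, which is impossible. Thus each open ball of radius $r_k$ is invariant. On the smallest one the sum vanishes. It follows that $\|x_t\|\le M\|x_0\|$ for every input. For $u=0$ the equation is $\dot x=-\varepsilon x$. Hence IV holds, and III follows from Theorem 7(a).

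*Statement II fails.* Fix $k$ and put $x=1+AM^kp$. Then $\varepsilon\|x_t\|\ge M^k$ and $M^k<\nu(x_t)\le M^{k+1}/2$. Therefore
$$|\dot x+\varepsilon x|\le\nu(x_t)-\varepsilon\|x_t\|\le\nu(x_t)-M^k=H_k(\nu(x_t)).$$
So $x$ is a $P$-periodic solution of (12) for the input
$$u=\frac{\dot x+\varepsilon x}{k\,H_k(\nu(x_t))},\qquad|u|\le1/k.$$
In each period, $x=1$ for half a time unit. If a point-wise iISS-LKF existed, (4) over one period would give
$$\alpha(1)/2\le P\gamma(1/k)\qquad\text{for every }k.$$
This is impossible, because $P$ does not depend on $k$.

The argument uses no regularity of $V$. Since the periodic solutions are Lipschitz, Remark 2.2 shows that it also excludes point-wise functionals in the sense of [7, 8].

### 4.2 An Equation That Satisfies V but Is Not iISS

Let $d(s)=s^2/(1+s^4)$, so that $|d'|\le2$. With subscripts now denoting components, consider
$$\begin{aligned}
\dot x_1&=\varepsilon\big(-\operatorname{sat}(x_1)+2\min\{[x_1-2]_+,[1-|x_3|]_+\}\big),\\
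\dot x_2&=-\varepsilon x_2-\varepsilon d(x_1)+u,\\
\dot x_3&=-\varepsilon x_3+\min\big\{a|x_3|+\ell|x_3(t-1)|+\varepsilon|x_2|,\ \varepsilon\operatorname{sat}([x_1-1]_+)\big\}.
\end{aligned}\tag{13}$$
Adding the Lipschitz bounds of the three components shows that (13) belongs to $\mathscr L(a,\ell+7\varepsilon,1)\subset\mathscr L(a,L,1)$.

*Statement V holds.* If the initial state has norm at most $1$, then $x_1$ and $x_3$ decay like $e^{-\varepsilon t}$, and
$$|x_2(t)|\le e^{-\varepsilon t}\big(|x_2(0)|+x_1(0)^2\big)+\int_0^t|u|.$$
So the system is locally iISS.

Now take any initial state and any input with $\int_0^\infty(|u|+\sqrt{|u|})<\infty$. If $x_1\le2$ at some time, then $\dot x_1=-\varepsilon\operatorname{sat}(x_1)$ from then on, and all three components tend to zero. Suppose instead that $x_1>2$ for all $t\ge0$. Since $\dot x_3\ge-\varepsilon x_3$, there are three cases.

- *$x_3$ is always negative.* Then $v=-x_3$ tends to zero and eventually satisfies $\dot v\le-av-\ell v(t-1)$. This contradicts Lemma 11.
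- *$x_3$ is eventually positive.* Then eventually $\dot x_3\ge-\varepsilon x_3+\min\{\ell x_3(t-1),\varepsilon\}$. Take a level in $(0,1)$ below the values of $x_3$ on a late unit interval. At a first contact with this level we would have $\dot x_3>0$, so $c_*=\liminf x_3>0$. Variation of constants gives $c_*\ge\min\{\ell c_*/\varepsilon,1\}$, and hence $c_*\ge1$. Then $\dot x_1\to-\varepsilon$, a contradiction.
- *$x_3$ is eventually zero.* Then eventually $x_2=0$, so $u=\varepsilon d(x_1)\ge\varepsilon/(2x_1^2)$ almost everywhere. Since $x_1(t)\le x_1(0)+\varepsilon t$, we get $\int\sqrt{|u|}=\infty$, a contradiction.

Thus the asymptotic gain property holds.

*Statement III fails.* The unbounded function $\bar x(t)=(3+\varepsilon t,0,0)$ solves (13) with $\bar u(t)=\varepsilon d(3+\varepsilon t)\in[0,1]$, and $\int_0^\infty\bar u\le1/3$. Choose $\{0,1\}$-valued inputs $u^k$ that have the same integral as $\bar u$ on every interval $[i/k,(i+1)/k]$. Then $|\int_0^t(u^k-\bar u)|\le1/k$ for all $t$.

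By Gronwall's inequality, the corresponding solutions from the initial state of $\bar x$ converge to $\bar x$ locally uniformly. For any gain $\gamma$, their energies are at most $\gamma(1)/3$. An iISS estimate would bound them uniformly, and would therefore bound $\bar x$. This contradiction completes the proof of Theorem 7(d).

Both (12) and (13) are forward complete, and their velocity sets over input balls are convex. These two hypotheses of [1] therefore cannot replace (5).

## 5 Conclusion

For hybrid systems with memory that satisfy Assumption 1, five descriptions of iISS of a compact set coincide. Assumption 2 adds the point-wise LKF, and Assumption 3 adds the two asymptotic criteria as well. For the class $\mathscr L(a,L,\Delta)$, all eight descriptions coincide throughout the class exactly when $L\Delta e^{a\Delta}\le1/e$. We have not shown that the constants in the jump conditions are optimal, or that the functionals can be chosen continuous for general state-triggered systems.
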